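\documentclass[10pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\CM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\auleq}{\underset{a.u.}{\leq}}

\begin{document}

\title[An elementary proof of the non-commutative LIL]{An elementary proof of the
Stout-type law of iterated logarithm for non-commutative martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Panja, Ricard and Saha proved that the upper law of iterated logarithm holds
almost uniformly, with the optimal constant $\sqrt2$, for martingales in a tracial
non-commutative probability space whose conditional variances diverge in norm and
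whose differences satisfy Kolmogorov's growth condition. We give a short,
self-contained proof of their theorem, including the non-self-adjoint case. It uses
no form of the Golden--Thompson inequality and no non-commutative Doob
$L_p$-inequality. They are replaced by a second order estimate for the trace of an
exponential, which follows from the spectral theorem, and by Cuculescu's stopping
construction.
\end{abstract}

\maketitle

\section{Introduction}

The law of iterated logarithm (LIL) measures the largest excursions of a sum of
centered random variables, on a scale lying between those of the central limit
theorem and of the law of large numbers. For independent summands it goes back to
Khintchine, Kolmogorov \cite{Kol} and Hartman--Wintner \cite{HW}, and Stout
\cite{Sto} carried Kolmogorov's version over to martingales. The classical proof of
the upper bound is short: one estimates an exponential moment, stops the process
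when it first crosses a level, and sums over geometric blocks. The purpose of this
note is to show that the same three steps can be carried out by elementary means
for operators.

Let $\CM$ be a von Neumann algebra with a faithful normal tracial state $\tau$, and
let $(x_n)_{n\geq0}$ be a martingale in $\CM$ with $x_0=0$, conditional
expectations $E_n$ and differences $d_n=x_n-x_{n-1}$. Put
$L(r)=\max\{1,\ln\ln r\}$ for $r>1$, $L(r)=1$ for $0\leq r\leq1$, and
\begin{equation}\label{eq:su}
s_n^2=\max\Big\{\Big\|\sum_{k=1}^nE_{k-1}(d_k^*d_k)\Big\|,\
\Big\|\sum_{k=1}^nE_{k-1}(d_kd_k^*)\Big\|\Big\},\qquad u_n=L(s_n^2)^{1/2}.
\end{equation}
Almost sure bounds are replaced here by almost uniform (a.u.) ones; see
Definition~\ref{def:au}. After Konwerska's work \cite{Kon} on independent
operators, Zeng \cite{Zen} treated self-adjoint martingales, with the constant $2$.
Panja, Ricard and Saha corrected a step of that argument, removed
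self-adjointness, and reached the constant $\sqrt2$, which is optimal already for
scalar martingales. Their main theorem is the result that we prove again.

\begin{thm}[{\cite[Theorem 1.2]{PRS}}]\label{thm:main}
Let $(x_n)_{n\geq0}$ be a martingale in $(\CM,\tau)$ with $x_0=0$, not necessarily
self-adjoint. If $s_n\to\infty$ and $\|d_n\|\leq\alpha_ns_n/u_n$ for some positive
numbers $\alpha_n\to0$, then
\[
\limsup_{n\to\infty}\frac{x_n}{s_nu_n}\auleq\sqrt2 .
\]
\end{thm}

The proof in \cite{PRS} rests on two substantial theorems. One is
Randrianantoanina's three-operator Golden--Thompson inequality \cite{Ran}, which
extends a matrix inequality of Lieb and yields the exponential moment bound. The
other is Junge's Doob inequality in $L_p(\ell_\infty^c)$ \cite{Jun}, applied with
an optimized exponent $p$ together with Konwerska's Chebyshev and Borel--Cantelli
lemmas. The argument also regularizes the sequence $(\alpha_n)$ and transfers a.u.\
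bounds from $M_2(\CM)$ back to $\CM$. The only later proof that we know of, by
Panja and Saha \cite[Lemma 3.2]{PS}, depends on the same two theorems.

We need neither of them. Our starting point is that, for every $c>1/2$, all
self-adjoint $a,h\in\CM$ satisfy
\[
\tau\big(e^a(1+h)\big)\leq\tau(e^{a+h})\leq\tau\big(e^a(1+h+ch^2)\big),
\]
the upper bound being valid when $\|h\|\leq\sqrt2-c^{-1/2}$. The upper bound takes a
martingale difference out of the exponent. Conditioning then leaves only its
variance, and the lower bound puts the variance back into the exponent. Thus three
non-commuting operators never have to be separated at once. For the maximal
estimate, we stop $|x_k|$ at a single level and use convexity. This produces the
required one-sided bound with a projection in $\CM$ itself.

Several ingredients are borrowed. Compensating the exponent by the conditional
variance is Freedman's method \cite{Fre}. It was adapted to matrices by Oliveira
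\cite{Oli}, through the Golden--Thompson inequality, and by Tropp \cite{Tro},
through Lieb's concavity theorem; for von Neumann algebras see \cite{Ran,PRS}.
Integrating scalar inequalities in two variables is the principle behind the
generalized Klein inequality, which is used for matrix concentration in
\cite{MJCFT}, and the left half of \eqref{eq:Delta} below is the familiar
comparison of Hellinger distance with relative entropy. The stopping projections
are Cuculescu's \cite{Cuc}, applied to squares as in the non-commutative Kolmogorov
inequality \cite{Bat,TMS}. Jiao, Luo and Zhou \cite[Proposition 2.5]{JLZ} used
Cuculescu's projections to obtain a maximal Azuma inequality, for two-sided
compressions and with an unspecified constant in the exponent. The $2\times2$
dilation and the blocking are standard, and both appear in \cite{PRS}. Our
contribution is the absorption argument in Lemma~\ref{lem:trace}, the chain
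\eqref{eq:step}, and the observation that these tools suffice for the sharp a.u.\
bound.

Section~\ref{sec:prelim} fixes the notation and proves the trace, exponential and
maximal inequalities. Theorem~\ref{thm:main} is deduced from them in
Section~\ref{sec:main}.

\section{Preliminaries}\label{sec:prelim}

We write $\|x\|$ for the operator norm, $|x|=(x^*x)^{1/2}$ and
$\|x\|_2=\tau(x^*x)^{1/2}$. The completion of $\CM$ for $\|\cdot\|_2$ is the
Hilbert space $L_2(\CM)$. We fix an increasing sequence $(\CM_n)_{n\geq0}$ of
unital von Neumann subalgebras. The trace preserving conditional expectation $E_n$
onto $\CM_n$ is a positive $\CM_n$-bimodule map and a contraction for
$\|\cdot\|_2$. A martingale is a sequence $x_n\in\CM_n$ with
$E_{n-1}(x_n)=x_{n-1}$. Unbounded operators are not needed, since the hypotheses of
Theorem~\ref{thm:main} force each $x_n$ to be bounded.

\begin{defn}\label{def:au}
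For a sequence $(y_n)$ in $\CM$ and $K\geq0$, the notation
$\limsup_ny_n\auleq K$ means that, given $\epsilon,\delta>0$, some projection
$p\in\CM$ satisfies $\tau(1-p)<\epsilon$ and $\limsup_n\|y_np\|\leq K+\delta$.
\end{defn}

We begin with the trace inequality. For $c>1/2$, put $\theta_c=\sqrt2-c^{-1/2}>0$.

\begin{lem}[Trace inequality]\label{lem:trace}
Let $a,h\in\CM$ be self-adjoint and let $c>1/2$. Then
\begin{align}
\tau(e^{a+h})&\geq\tau\big(e^a(1+h)\big),\label{eq:lower}\\
\tau(e^{a+h})&\leq\tau\big(e^a(1+h+ch^2)\big)
\qquad\text{if }\|h\|\leq\theta_c.\label{eq:upper}
\end{align}
\end{lem}

\begin{proof}
For real $y,z$, the remainder $R(y,z)=e^z-e^y-e^y(z-y)$ satisfies
\begin{equation}\label{eq:scalar}
\big(e^{z/2}-e^{y/2}\big)^2\leq R(y,z)\leq
(z-y)^2\big(\tfrac13e^y+\tfrac16e^z\big).
\end{equation}
Indeed, the first inequality rearranges to $e^{(z-y)/2}\geq1+(z-y)/2$. The second
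follows from Taylor's formula $R(y,z)=(z-y)^2\int_0^1(1-t)e^{(1-t)y+tz}\,dt$ and
the bound $e^{(1-t)y+tz}\leq(1-t)e^y+te^z$.

Let $b=a+h$. Left multiplication by $a$ and right multiplication by $b$ are
commuting bounded self-adjoint operators on $L_2(\CM)$. Their joint spectral
measure at the vector $1$ is a compactly supported probability measure $\mu$ on
$\R^2$ such that
\[
\tau\big(f(a)g(b)\big)=\int f(y)g(z)\,d\mu(y,z)
\qquad\text{for all continuous }f,g.
\]
In particular, $\Delta:=\tau(e^b)-\tau(e^a(1+h))=\int R\,d\mu$. By traciality,
\[
\|he^{a/2}\|_2^2=\tau(e^ah^2)=\tau\big(e^ab^2-2ae^ab+a^2e^a\big)
=\int(z-y)^2e^y\,d\mu,
\]
and in the same way $\|he^{b/2}\|_2^2=\int(z-y)^2e^z\,d\mu$ and
$\|e^{b/2}-e^{a/2}\|_2^2=\int(e^{z/2}-e^{y/2})^2\,d\mu$. So integrating
\eqref{eq:scalar} gives
\begin{equation}\label{eq:Delta}
\|e^{b/2}-e^{a/2}\|_2^2\leq\Delta\leq
\tfrac13\|he^{a/2}\|_2^2+\tfrac16\|he^{b/2}\|_2^2 .
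\end{equation}
The left half shows that $\Delta\geq0$, which is \eqref{eq:lower}. Together with
the triangle inequality, it also shows that
$\|he^{b/2}\|_2\leq\|he^{a/2}\|_2+\|h\|\sqrt\Delta$. Since
$\frac13+\frac16=\frac12$, the right half now yields
\[
\sqrt{2\Delta}\leq\|he^{a/2}\|_2+\|h\|\sqrt\Delta .
\]
If $\|h\|\leq\theta_c$, we absorb the last term on the left and obtain
$\Delta\leq c\,\tau(e^ah^2)$. This is \eqref{eq:upper}.
\end{proof}

In the next two statements, $(x_k)$ is any martingale in $\CM$ with $x_0=0$, the
integer $n\geq1$ is fixed, and $s_n$ is given by \eqref{eq:su}.

\begin{prop}[Exponential inequality]\label{prop:exp}
Let $c>1/2$ and $\lambda>0$. If $\lambda\|d_k\|\leq\theta_c$ for $1\leq k\leq n$,
then
\[
\tau\big(\cosh(\lambda|x_n|)\big)\leq\exp(c\lambda^2s_n^2).
\]
\end{prop}

\begin{proof}
By scaling we may take $\lambda=1$. Suppose first that the martingale is
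self-adjoint. Put $v_k=E_{k-1}(d_k^2)$ and $r_k=s_n^2-\sum_{i=1}^kv_i$, so that
$r_0=s_n^2$ and $r_n\geq0$. For $1\leq k\leq n$, the operator $a=x_{k-1}+cr_k$
belongs to $\CM_{k-1}$. Applying \eqref{eq:upper}, then $E_{k-1}$, and then
\eqref{eq:lower}, we find
\begin{equation}\label{eq:step}
\tau(e^{a+d_k})\leq\tau\big(e^a(1+d_k+cd_k^2)\big)
=\tau\big(e^a(1+cv_k)\big)\leq\tau(e^{a+cv_k}).
\end{equation}
This says that $\tau(e^{x_k+cr_k})\leq\tau(e^{x_{k-1}+cr_{k-1}})$. Using $r_n\geq0$
and \eqref{eq:lower} once more, we conclude that
\begin{equation}\label{eq:sa}
\tau(e^{x_n})\leq\tau(e^{x_n+cr_n})\leq\tau(e^{x_0+cr_0})=e^{cs_n^2}.
\end{equation}

For an arbitrary martingale, consider $M_2(\CM)$ with its normalized trace
$\tilde\tau$ and the filtration $M_2(\CM_k)$, and set
\[
\tilde x_k=\begin{pmatrix}0&x_k\\x_k^*&0\end{pmatrix},
\qquad\text{so that}\qquad
(\tilde x_k-\tilde x_{k-1})^2=\begin{pmatrix}d_kd_k^*&0\\0&d_k^*d_k\end{pmatrix}.
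\]
This is a self-adjoint martingale with the same $s_n$ and the same norms of
differences, so \eqref{eq:sa} applies to it. The odd powers of $\tilde x_n$ are
off-diagonal, while $\tilde\tau(\tilde x_n^{2m})=\tau(|x_n|^{2m})$ by traciality.
Hence $\tau(\cosh|x_n|)=\tilde\tau(e^{\tilde x_n})\leq e^{cs_n^2}$.
\end{proof}

The quantity just estimated controls the whole martingale up to time $n$.

\begin{lem}[Maximal inequality]\label{lem:max}
Given $\lambda,t>0$, there is a projection $q\in\CM$ such that
\[
\max_{k\leq n}\|x_kq\|\leq t\qquad\text{and}\qquad
\tau(1-q)\leq\frac{\tau\big(\cosh(\lambda|x_n|)\big)}{\cosh(\lambda t)} .
\]
\end{lem}

\begin{proof}
Starting from $q_0=1$, define for $1\leq k\leq n$
\[
f_k=1_{(t,\infty)}\big(|x_kq_{k-1}|\big),\qquad q_k=q_{k-1}-f_k .
\]
Since $|x_kq_{k-1}|$ vanishes on the range of $1-q_{k-1}$, we have
$f_k\leq q_{k-1}$. So $f_k$ and $q_k$ are projections in $\CM_k$, and
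$\|x_kq_k\|=\|x_kq_{k-1}(1-f_k)\|\leq t$. As the $q_k$ decrease, $q=q_n$ has the
first property.

By the definition of $f_k$ and the identity $x_kf_k=E_k(x_nf_k)$,
\[
t^2\tau(f_k)\leq\|x_kf_k\|_2^2\leq\|x_nf_k\|_2^2=\tau(f_k|x_n|^2).
\]
Summing over $k$, we see that $f=1-q=\sum_kf_k$ satisfies
$\tau\big(f(|x_n|^2-t^2)\big)\geq0$. The function
$\varphi(r)=\cosh(\lambda\sqrt r)$ is a power series in $r$ with positive
coefficients, hence positive, increasing and convex on $[0,\infty)$. It lies above
its tangent at $t^2$, so functional calculus gives
\[
\tau\big(\varphi(|x_n|^2)\big)\geq\tau\big(f\varphi(|x_n|^2)\big)
\geq\varphi(t^2)\tau(f)+\varphi'(t^2)\,\tau\big(f(|x_n|^2-t^2)\big)
\geq\varphi(t^2)\tau(f).\qedhere
\]
\end{proof}

\section{LIL for Martingales}\label{sec:main}

What remains is the classical blocking argument, for which one parameter $\eta$ is
enough.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
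Fix $\eta>1$ and $\epsilon>0$. Write $b_n=s_nu_n$ and, as soon as $s_n>0$,
$\lambda_n=\sqrt2\,u_n/s_n$. The sequence $(s_n)$ is non-decreasing and tends to
$\infty$, and $L(r)/r$ decreases to $0$ on $(0,\infty)$. Hence $(\lambda_n)$ is
non-increasing and tends to $0$. For $n\geq m$ and $s_m>0$, it follows that
\begin{equation}\label{eq:small}
\lambda_n\max_{k\leq n}\|d_k\|\leq
\lambda_n\max_{k\leq m}\|d_k\|+\sqrt2\,\sup_{k>m}\alpha_k .
\end{equation}
Letting $n\to\infty$ and then $m\to\infty$ shows that the left side tends to $0$.

For all large $n$ we may therefore combine Proposition~\ref{prop:exp} and
Lemma~\ref{lem:max}, with
\[
c=\eta/2,\qquad\lambda=\lambda_n,\qquad t=\sqrt2\,\eta\,b_n .
\]
Here $c\lambda^2s_n^2=\eta u_n^2$ and $\lambda t=2\eta u_n^2$. We obtain
projections $p_n\in\CM$ such that
\begin{equation}\label{eq:pn}
\max_{k\leq n}\|x_kp_n\|\leq\sqrt2\,\eta\,b_n,\qquad
\tau(1-p_n)\leq2e^{-\eta u_n^2}\leq2(\ln b_n)^{-\eta},
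\end{equation}
where the last step uses $e^{u_n^2}=\ln s_n^2\geq\ln b_n>0$ for large $n$.

Since $b_n\to\infty$, each block $I_j=\{k:\eta^j\leq b_k<\eta^{j+1}\}$ is finite.
Discard the empty blocks and let $n_j=\max I_j$. Choose $J\geq1$ so large that
\eqref{eq:pn} holds for every $n_j$ with $j\geq J$, and that
$\sum_{j\geq J}2(j\ln\eta)^{-\eta}<\epsilon$. Then the projection
$p=\bigwedge_{j\geq J}p_{n_j}$ satisfies
\[
\tau(1-p)\leq\sum_{j\geq J}\tau(1-p_{n_j})
\leq\sum_{j\geq J}2(j\ln\eta)^{-\eta}<\epsilon .
\]
Every large $k$ lies in some $I_j$ with $j\geq J$, and then
\[
\|x_kp\|\leq\|x_kp_{n_j}\|\leq\sqrt2\,\eta\,b_{n_j}\leq\sqrt2\,\eta^2s_ku_k .
\]
As $\eta>1$ and $\epsilon>0$ were arbitrary, the theorem follows.
\end{proof}

We close with two remarks on other results of \cite{PRS}.

\begin{rem}
The proof is unchanged if $(s_n)$ is replaced throughout by any non-decreasing
sequence that tends to $\infty$ and dominates the one in \eqref{eq:su}. Moreover,
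by \eqref{eq:small}, the a.u.\ bound $\sqrt2\,\eta^2$ only requires
$\sqrt2\limsup_n\alpha_n<\theta_{\eta/2}$. Taking $s_n^2=n$ gives
\cite[Proposition 4.1]{PRS}. The Hartman--Wintner-type theorem of that paper is
deduced from this proposition by a truncation argument, which we do not revisit.
\end{rem}

\begin{rem}
If one grants the two-operator Golden--Thompson inequality
$\tau(e^{a+h})\leq\tau(e^ae^h)$ for self-adjoint $a,h\in\CM$ \cite{Rus}, then
functional calculus gives the inequality in \eqref{eq:upper} for
$\|h\|\leq\theta$ and $c=(e^\theta-1-\theta)/\theta^2$, for any $\theta>0$. Let
$(x_k)$ be a self-adjoint martingale with $x_0=0$ and $\|d_k\|\leq M$ for
$k\leq n$. With $\theta=\lambda M$, the steps \eqref{eq:step} and \eqref{eq:sa}
yield
\[
\tau(e^{\lambda x_n})\leq
\exp\Big(\frac{e^{\lambda M}-1-\lambda M}{M^2}\,s_n^2\Big),\qquad\lambda>0 .
\]
This is \cite[Theorem 2.10(1)]{PRS}, which therefore does not need the
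three-operator inequality either.
\end{rem}

\end{document}
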